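# The information cost of a single consensus in distributed Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $M$ agents holds one noisy sample each of a Gaussian process and must produce a common estimate from one average consensus. We determine how the smallest achievable excess over the Bayes risk depends on the length of the averaged message, when messages and decoder are arbitrary. The answer is the eigenvalue tail of a *product kernel*, the pointwise product of the prior covariance and a smoothed projection kernel. For every kernel with bounded eigenfunctions we prove non-asymptotic upper and lower bounds in terms of this tail, which match up to constants and an explicit remainder. When the effective dimension grows subpolynomially and the message is long compared with it, the leading constants match too. The upper bound is attained by an explicit estimator. For a kernel of rank $E$ whose eigenfunction products span $r_*$ dimensions modulo constants, the Bayes risk is attained above, and not below, $(E+r_*/2)\log M$ bits. One consensus can therefore require a message quadratic in $E$, although two of linear size always suffice.

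## I. Introduction

Average consensus lets a peer-to-peer network compute the mean of local vectors without a coordinator. A distributed regression method built on it has two ingredients: the vector that each agent forms from its measurement, and the rule that turns the average into a function estimate. The length of the vector sets the memory of each agent and the size of each packet. It is therefore natural to ask what should be averaged, and how short it can be.

### A. State-of-the-art

Pillonetto, Schenato and Varagnolo [1] asked how much information a network must exchange to reach a prescribed accuracy, given the kernel and the input distribution. They analyzed two estimators from [2], both built on $E$ Karhunen–Loève (KL) eigenfunctions. The estimator $\widehat f_A$ averages the empirical Gram matrix and uses $O(E^2)$ scalars. The estimator $\widehat f_B$ replaces this matrix by its mean, uses $E$ scalars, and loses accuracy. Their lower bound concerns the dimension of the space containing the estimate. It does not say whether another short message could be as good as the long one.

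For some bases this is possible. Trigonometric and polynomial Gram matrices have Toeplitz or Hankel structure [3], [4], and products of Laplacian eigenfunctions nearly lie in a space of small dimension [5]. Averages of general nonlinear features are used in compressive learning [6], where lower bounds on the sketch size are raised as a question, and for generalized linear models [7].

Existing converse results address other constraints. In [8], [9] a center receives a separate message from every machine, and the object is the minimax rate. Sums in a finite group are studied for private mean and frequency estimation in [10], [11]. Arguments based on the description length of the output cannot detect a quadratic cost in regression: an approximately sufficient statistic for $E$ parameters can be stored in about $\frac E2\log M$ bits if it is computed centrally [12].

### B. Contribution

We answer the question of [1] for the whole class of estimators based on one consensus. The messages may be nonlinear, discontinuous, randomized and different for each agent.

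The main result is the converse, Theorem 4. Its difficulty is that the decoder needs only the product of the Gram matrix with one vector, the true coefficient vector. The measurements depend on that vector, so the messages might adapt to it. We show that they can adapt very little. The sum must serve nearly all coefficient vectors at once, and the best way to do this is to truncate the KL expansion of the product kernel.

Together with a new estimator $\widehat f_C$, this gives the optimal trade-off (Theorem 5) and an exact threshold for kernels of finite rank (Theorem 6). It also shows that the prior eigenvalues do not determine the cost. Two kernels with identical eigenvalues need respectively order $\delta^{-1/3}\sqrt M\log M$ and $\delta^{-1}\sqrt M\log M$ bits to come within a factor $1+\delta$ of the Bayes risk.

### C. Paper outline

Section II states the problem. Section III introduces the product kernel and the estimators. Section IV contains the bounds and Section V applies them. Section VI concludes. The proofs are in the Appendix.

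## II. Bayesian estimation from a single consensus

### A. The measurements model

As in [1], agent $m$ observes $x_m$ and
$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M .$$
The $x_m$ are i.i.d. from a known non-degenerate probability measure $\mu$ on a compact metric space $\mathcal X$. The $\nu_m$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $f$ is a centered Gaussian process with continuous covariance $K$. These objects are independent. Write
$$K(x,x')=\sum_e\lambda_e\phi_e(x)\phi_e(x'),\qquad f=\sum_e a_e\phi_e ,$$
where the $\phi_e$ are orthonormal in $L^2(\mu)$, $\lambda_1\ge\lambda_2\ge\dots$, and the $a_e\sim\mathcal N(0,\lambda_e)$ are independent. If $K$ has finite rank, sums stop at the rank and later eigenvalues are zero.

We identify functions with their coefficient sequences. The norm is that of $L^2(\mu)$, and $\Pi_E$ is the projection onto the span of $\{\phi_e\}_{e\le E}$.

**Assumption 1.** There are $k,s\ge1$ such that $\phi_e^2(x)\le k$ and $K(x,x)\le s\sigma^2$ for all $e$ and $x$. Moreover, $\lambda_1\ge\sigma^2/M$.

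The first condition is the assumption of [1]. The second only names the signal-to-noise ratio, and the third excludes a negligible signal.

### B. The Bayesian estimator

Let $\widehat f_{\rm MAP}$ be the posterior mean given all the data, and let $\mathrm{MSE}_{\rm MAP}=\mathbb E\|f-\widehat f_{\rm MAP}\|^2$. Put
$$\rho=\frac{\sigma^2}{M},\qquad w_e=\frac{\lambda_e}{\lambda_e+\rho},\qquad W=\mathrm{diag}(w_e),\qquad N=\sum_e w_e .$$
The effective dimension $N$ lies in $[1/2,\,sM]$. Lemma 11 shows that
$$M\cdot \mathrm{MSE}_{\rm MAP}=\sigma^2N\,\big(1+O(N/M)\big).\tag{1}$$
We call a finite $E$ *admissible* if $\lambda_{E+1}\le\rho$. Since $w_e\le N/e$, every $E\ge 2N$ is admissible.

### C. Single-consensus estimators

**Definition 2.** A *single-consensus estimator with $B$ bits* consists of a finite abelian group $\mathbb G$ with $|\mathbb G|\le2^B$, measurable maps $\psi_m:\mathcal X\times\mathbb R\to\mathbb G$, and an estimate $\widehat f$ that is a function of
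$$S=\sum_{m=1}^M\psi_m(x_m,y_m).$$
All of these may depend on $K,\mu,\sigma,M$. The maps and the decoder may also use randomness independent of $f$ and the data.

The exact average of $n$ fixed-point numbers of $b$ bits each is a special case, with $B=n(b+\lceil\log M\rceil)$. Some limit on precision is needed, since the digits of one exact real number can hold any number of counters. Throughout, $\log$ has base 2.

## III. Finite-dimensional approximations of the Gram matrix

### A. KL expansion: product kernel

For $E\in\mathbb N\cup\{\infty\}$ define
$$\mathcal K_E(x,x')=\sum_{e\le E}\sum_{l\ge1}w_e^2\lambda_l\,\big(\phi_e(x)\phi_l(x)-\delta_{el}\big)\big(\phi_e(x')\phi_l(x')-\delta_{el}\big).\tag{2}$$
This is the pointwise product $K(x,x')\sum_{e\le E}w_e^2\phi_e(x)\phi_e(x')$, centered in each variable. Its trace is at most $s\sigma^2N$.

Let $\tau_1\ge\tau_2\ge\dots$ be its eigenvalues in $L^2(\mu)$. Let $u_1,u_2,\dots$ be orthonormal eigenfunctions for the positive eigenvalues; they have zero mean. The central quantity of the paper is
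$$T_E(r)=\sum_{i>r}\tau_i=\min_{\dim U\le r}\ \sum_{e\le E}\sum_l w_e^2\lambda_l\operatorname{dist}^2(\phi_e\phi_l-\delta_{el},\,U),\tag{3}$$
where $U$ ranges over subspaces of $L^2(\mu)$. All these objects can be computed before any measurement is taken.

### B. The estimator $\widehat f_C$

Let $E$ be finite and $G_m=[\phi_1(x_m),\dots,\phi_E(x_m)]$. The network averages $E+r$ scalars:
$$z=\frac1M\sum_mG_m^Ty_m,\qquad \bar u_i=\frac1M\sum_mu_i(x_m),\quad i\le r .$$
If $r$ exceeds the rank of $\mathcal K_E$, the missing terms are omitted. Let $C_i$ be the $E\times E$ matrix with entries $\int u_i\phi_e\phi_l\,d\mu$. The coefficients of $\widehat f_C$ are
$$\widehat a_C=Wz-W\Big(\sum_{i\le r}\bar u_iC_i\Big)Wz ,\tag{4}$$
with $W$ restricted to its first $E$ entries. No matrix is inverted on-line. For $r=0$ this is $\widehat f_B$.

### C. The estimator $\widehat f_D$

For comparison, suppose that a second consensus is allowed, on the $E$-vectors $G_m^TG_mWz$. With $V=\frac1M\sum_mG_m^TG_m$, the network can then compute
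$$\widehat a_D=Wz-W(V-I)Wz .\tag{5}$$
This is a classical one-step correction; see [13] for distributed versions. The vector $VWz$ is the one that [1] computes to tune $\widehat f_B$.

## IV. Statistical analysis

### A. Performance indexes

Define
$$\Delta_E(B)=\inf\ M\,\mathbb E\big\|\Pi_E(\widehat f-\widehat f_{\rm MAP})\big\|^2 ,$$
where the infimum is over single-consensus estimators with $B$ bits. By orthogonality, $\Delta_\infty(B)/M$ is the least possible excess over the Bayes risk. For finite $E$, $\Delta_E(B)/M$ is the same excess when both the distributed and the centralized estimator take values in the range of $\Pi_E$, which is the setting of [1]. By (1), these indexes should be compared with $\sigma^2N$.

Fix $0<\beta<1$ and $0<\varepsilon<1-\beta$. Theorems 3–5 hold under Assumption 1 for all $M\ge M_0$, with remainder
$$\mathrm{Rem}(d)=C\,\sigma^2N\,\frac{N+d}{M^\beta}.$$
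The constants $M_0$ and $C$ depend only on $k,s,\beta,\varepsilon$. In particular, the kernel may vary with $M$.

### B. Non-asymptotic error bounds

**Theorem 3.** Let $E\le M$ be admissible, let $0\le r\le M$, and put $B=(1+\beta+\varepsilon)(E+r/2)\log M$. A rounded version of $\widehat f_C$ gives
$$\Delta_E(B)\le(1+\varepsilon)T_E(r)+\mathrm{Rem}(r),\tag{6}$$
$$\Delta_\infty(B)\le(1+\varepsilon)T_E(r)+4\sigma^2\sum_{e>E}w_e^2+\mathrm{Rem}(r).\tag{7}$$
A rounded version of $\widehat f_D$ uses two sums of $O(E\log M)$ bits and satisfies $M\,\mathbb E\|\Pi_E(\widehat f_D-\widehat f_{\rm MAP})\|^2\le\mathrm{Rem}(0)$.

The converse says that the product spectrum of any part of the prior lying below the noise level must be paid for in full. For a summable non-increasing sequence $\omega$ and real $d>0$, let
$$\operatorname{tail}_d(\omega)=(\lceil d\rceil-d)\,\omega_{\lceil d\rceil}+\sum_{i>\lceil d\rceil}\omega_i .$$

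**Theorem 4.** There is $\kappa\in(0,1/4)$, depending only on $\varepsilon$, with the following property. Let $E\in\mathbb N\cup\{\infty\}$, and let $0\le\lambda_l'\le\lambda_l$ satisfy
$$\sup_x\sum_l\lambda_l'\phi_l^2(x)\le\kappa\sigma^2 .$$
Let $\mathcal K_E'$ be the kernel (2) with $\lambda_l'$ in place of $\lambda_l$ and the same $w_e$. Let $\omega$ list, in non-increasing order, the eigenvalues of $\mathcal K'_E$ together with the numbers $\sigma^2w_e^2$, $e\le E$. Then for real $d\in[1/2,M]$,
$$\Delta_E\Big((1-\beta-\varepsilon)\frac d2\log M\Big)\ \ge\ (1-\varepsilon)\operatorname{tail}_d(\omega)-\mathrm{Rem}(d).\tag{8}$$
More generally, the right side is a lower bound on $M\,\mathbb E\|\Pi_E(\widehat f-\widehat f_{\rm MAP})\|^2$ for every non-randomized single-consensus estimator that has at most $M^2$ bits and whose conditional entropy $H(S\mid f)$ is at most $(1-\beta-\varepsilon)\frac d2\log M$ bits.

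### C. The optimal trade-off

Put
$$\Phi(d)=T_\infty(d)+\sigma^2\sum_{e>d}w_e^2 .$$

**Theorem 5.** (i) There is $c>0$, depending only on $\beta$, such that for all integers $d$ with $2N\le d\le M$,
$$\Delta_\infty(3d\log M)\le4\,\Phi(d)+\mathrm{Rem}(d),$$
$$\Delta_\infty\Big(\frac{1-\beta}{4}\,d\log M\Big)\ge\frac cs\,\Phi(d)-\mathrm{Rem}(d).$$

(ii) Let $L\ge0$ be the least integer with $k\sum_{l>L}\lambda_l\le\kappa\sigma^2$. For admissible $E\le M$ and integers $r$ with $LE<r\le M$,
$$\Delta_E\Big((1+\beta+\varepsilon)\frac{r+2E}{2}\log M\Big)\le(1+\varepsilon)\,T_E(r)+\mathrm{Rem}(r),$$
$$\Delta_E\Big((1-\beta-\varepsilon)\frac{r-LE}{2}\log M\Big)\ge(1-\varepsilon)\,T_E(r)-\mathrm{Rem}(r).$$

For a fixed kernel, $L$ does not depend on $M$. Suppose that $r/E\to\infty$, $r=M^{o(1)}$ and $T_E(r)\ge M^{-o(1)}$. Then $\beta$ and $\varepsilon$ may be taken arbitrarily small, and the remainder is negligible. Part (ii) then says that an excess risk $(1+o(1))T_E(r)/M$ costs $(1+o(1))\frac r2\log M$ bits. In this regime no encoding improves on $\widehat f_C$, even in the leading constants.

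### D. Asymptotic behavior for kernels of finite rank

**Theorem 6.** Let $K$ be a fixed kernel of rank $E$, and let
$$r_*=\dim\operatorname{span}\{1,\ \phi_e\phi_l:e,l\le E\}-1 .$$
If $b>E+r_*/2$, then $\Delta_\infty(b\log M)\to0$ as $M\to\infty$. If $0\le b<E+r_*/2$, then $\liminf_M\Delta_\infty(b\log M)>0$.

Thus a single consensus can have risk $(1+o(1))\mathrm{MSE}_{\rm MAP}$ above this threshold and cannot below it. Every linearly independent non-constant entry of the Gram matrix used by $\widehat f_A$ has to be paid for.

## V. Case studies

Let $\sigma=1$. Let $B^*(\delta)$ be the least number of bits with which a single consensus attains risk $(1+\delta)\mathrm{MSE}_{\rm MAP}$. In Examples 7 and 8, $\delta$ is small and fixed while $M\to\infty$, and the implied constants do not depend on $\delta$.

**Example 7 (equal eigenvalues, different costs).** Let $\lambda_e=(e\pi-\pi/2)^{-2}$. Then $N\asymp\sqrt M$, and $\sum_{e>d}w_e^2\asymp N^4/d^3$ for $d\ge N$. Take $\beta=3/4$ and let $d$ be a fixed large multiple of $N$, so that $\mathrm{Rem}(d)=o(N)$.

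First consider the spline kernel $\min(x,x')$ with uniform $\mu$ on $[0,1]$, used in [1]. Here
$$\phi_e(x)\phi_l(x)=\cos((e-l)\pi x)-\cos((e+l-1)\pi x).$$
Take $U=\operatorname{span}\{\cos j\pi x:1\le j\le d\}$ in (3). It covers all pairs $e,l\le d/2$, so
$$T_\infty(d)\le kN\sum_{l>d/2}\lambda_l+s\sum_{e>d/2}w_e^2=O(1+N^4/d^3).$$
Hence $\Phi(d)\asymp N^4/d^3$, and Theorem 5(i) gives
$$B^*(\delta)\asymp\delta^{-1/3}\sqrt M\log M .$$

Now consider the linear kernel $\sum_e\lambda_ex^{(e)}x'^{(e)}$ with uniform $\mu$ on $\{\pm1\}^{\mathbb N}$. Its eigenfunctions are the coordinates. The eigenvalues of $\mathcal K_\infty$ are $w_e^2\lambda_l+w_l^2\lambda_e$ for $l<e$. Keeping the products with $l\le w_ed/N$ in (3) gives $T_\infty(d)=O(N^2/d)$.

Conversely, let $n\asymp N$ be maximal with $w_{2n}\ge1/2$. The pairs $l\le n<e\le2n$ give, for each $l\le n$, $n$ eigenvalues of size at least $\lambda_l/4$. So $T_\infty(d)\ge\frac n4\sum_{\lceil d/n\rceil<l\le n}\lambda_l\gtrsim N^2/d$, and
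$$B^*(\delta)\asymp\delta^{-1}\sqrt M\log M .$$

**Example 8 (an exact constant).** Take the same linear kernel with $\lambda_e=\exp(-\vartheta e)$, $\vartheta>0$. Then $N=\vartheta^{-1}\ln M+O(1)$. Take $\beta=\varepsilon$ small and $E=\lceil(1+\varepsilon)N\rceil$, so that $\sum_{e>E}w_e^2\to0$.

For fixed $j$, keeping the products with $l\le j$ gives $T_E(jE)\le N\sum_{l>j}\lambda_l$. The pairs $l\le\varepsilon N<e\le(1-\varepsilon)N$ give $T_E(jn)\ge n\lambda_{j+1}/4$ with $n=\lceil(1-3\varepsilon)N\rceil$. By (7) and Theorem 5(ii),
$$B^*(\delta)=\Big(\frac1{2\vartheta}+o(1)\Big)\ln(1/\delta)\,N\log M$$
as $M\to\infty$ and then $\delta\to0$.

**Example 9 (one consensus against two).** Let $K(x,x')=x^Tx'/E$ with uniform $\mu$ on $\{\pm1\}^E$, so that $k=s=1$. Let $E\to\infty$ and $M\ge E^{2+\vartheta}$ for a fixed $\vartheta>0$. The product kernel has $E(E-1)/2$ eigenvalues equal to $(2+o(1))/E$.

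For $d=\lfloor E^2/4\rfloor$ and $\beta\in(2/(2+\vartheta),1)$, we get $\Phi(d)\ge E/3$ and $\mathrm{Rem}(d)=o(E)$. Hence there is $c_\vartheta>0$ such that every single consensus with at most $c_\vartheta E^2\log M$ bits has risk at least $(1+c_\vartheta)\mathrm{MSE}_{\rm MAP}$. In contrast, $\widehat f_D$ has risk $(1+o(1))\mathrm{MSE}_{\rm MAP}$ with $O(E\log M)$ bits.

## VI. Conclusions

The spectrum of the prior determines the dimension of a good estimate. The spectrum of the product kernel determines the length of the message needed to compute that estimate by one consensus.

Three limits of the analysis remain. The constant in Theorem 5(i) depends on the signal-to-noise ratio. When $N$ is a power of $M$, the number of bits is determined only up to a constant factor. Finally, the converse concerns estimates computed from the consensus value, and does not cover methods that exploit the transient states of a particular network.

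## Appendix

Below, $C$ may change from line to line and depends only on $k,s,\beta,\varepsilon$. Entropies are in nats.

### A. Preliminary results

Let $\phi(x)=(\phi_e(x))_e$. We compare all estimators with the oracle
$$\tilde a=Wa+\frac1M\sum_mW\phi(x_m)\nu_m .$$
Since $(1-w_e)\lambda_e=\rho w_e$, it satisfies $\mathbb E\|\tilde a-a\|^2=\rho N$.

*Rounding with step $h\in[0,1]$* means that each $u_i(x_m)$ is rounded to a neighboring point of $h\mathbb Z$, and each $\phi_e(x_m)y_m$ to a neighboring point of $\sigma h\mathbb Z$. Given the data, the roundings are independent and unbiased. The value $h=0$ means no rounding.

**Lemma 10.** For admissible $E$ and rounding with step $h$,
$$\big(M\,\mathbb E\|\widehat a_C-\Pi_E\tilde a\|^2\big)^{1/2}\le T_E(r)^{1/2}+C\sigma\big(h\sqrt N+N/\sqrt M\big).$$
The same bound without $T_E(r)$ holds for $\widehat a_D$ when only the first consensus is rounded. For $\widehat a_D$ with $h=0$, it also holds for $E=\infty$.

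*Proof.* Let $P$ be the orthogonal projection onto $\operatorname{span}\{u_i\}_{i\le r}$ in the case of $\widehat a_C$, and onto all zero-mean functions in the case of $\widehat a_D$. For $e\le E$ and $l\ge1$ put
$$\Gamma^\circ_{m,el}=w_e\big(\phi_e(x_m)\phi_l(x_m)-\delta_{el}\big),\qquad \Gamma_{m,el}=w_e\,(P(\phi_e\phi_l))(x_m).$$
In the case of $\widehat a_C$, the second expression is evaluated with the rounded $u_i(x_m)$. These matrices are centered, i.i.d. in $m$ and independent of $a$. They satisfy $\mathbb E\Gamma_{m,el}^2\le2kw_e^2$, so
$$\mathbb E\|\Gamma_mW^{1/2}\|_{\rm HS}^2\le2kN^2 .\tag{9}$$

Let $\zeta_m$ be the rounded $G_m^Ty_m$, padded with zeros, and let $\eta_m=\zeta_m-\Pi_Ea$. Bars denote averages over $m$. The estimator equals $W\bar\zeta-\bar\Gamma W\bar\zeta$, while $\Pi_E\tilde a=Wz-\bar\Gamma^\circ a$. Their difference is
$$W(\bar\zeta-z)+(\bar\Gamma^\circ-\bar\Gamma)a+\bar\Gamma(a-W\Pi_Ea)-\bar\Gamma W\bar\eta .\tag{10}$$

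The first term has second moment at most $\sigma^2h^2N/M$. By (3), the second has second moment at most $(T_E(r)+s\sigma^2h^2N)/M$, and it vanishes for $\widehat a_D$.

The coordinates of $a-W\Pi_Ea$ are independent, and by admissibility their variances are at most $2\rho w_l$. By (9), the third term has second moment at most $4k\rho N^2/M$.

For the fourth term, note that given $a$ the pairs $(\Gamma_m,\eta_m)$ are i.i.d. and centered. Separating the diagonal from the rest of the double sum gives
$$M^4\,\mathbb E\|\bar\Gamma W\bar\eta\|^2\le4M^2\,\mathbb E\|\Gamma_1W\eta_2\|^2+2M\,\mathbb E\|\Gamma_1W\eta_1\|^2+2M^2\,\mathbb E\big\|\mathbb E[\Gamma_1W\eta_1\mid a]\big\|^2 .$$
We bound the three expectations in turn.

- We have $\mathbb E\eta_2\eta_2^T\preceq(s+2)\sigma^2I$, and $\Gamma_1$ is independent of $\eta_2$. By (9), the first is at most $C\sigma^2N^2$.
- Given $x_1$, the variables $\Gamma_1$ and $\eta_1$ are independent, and $\mathbb E[\|W^{1/2}\eta_1\|^2\mid x_1]\le C\sigma^2N$. So the second is at most $C\sigma^2N^3$.
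- Since $P$ is self-adjoint, coordinate $e$ of $\mathbb E[\Gamma_1W\eta_1\mid a]$ is $w_e\langle\phi_e,\sum_{l\le E}w_l\phi_lP(\phi_lf)\rangle$. By Bessel and Cauchy–Schwarz, the squared norm of this vector is at most $kN\sum_lw_l\|\phi_lf\|^2\le k^2N^2\|f\|^2$. So the third is at most $C\sigma^2N^2$.

As $N\le sM$, the fourth term of (10) has second moment at most $C\sigma^2N^2/M^2$. The triangle inequality concludes the proof. ∎

The lower bound in the next lemma is due to Opper and Vivarelli [14].

**Lemma 11.** We have $\rho N\le\mathrm{MSE}_{\rm MAP}\le\rho N+C\rho N^2/M$ and $\mathbb E\|\tilde a-\widehat f_{\rm MAP}\|^2\le C\rho N^2/M$.

*Proof.* Take $E=\infty$, $h=0$ and $D=V-I$. The operator $W^{1/2}DW^{1/2}$ is a finite-rank operator minus $W$. It is therefore trace class, and its mean is zero. Since $(1+x)^{-1}\ge1-x$ for $x>-1$, the posterior covariance satisfies
$$\rho W^{1/2}(I+W^{1/2}DW^{1/2})^{-1}W^{1/2}\succeq\rho(W-WDW).$$
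Taking the expected trace gives $\mathrm{MSE}_{\rm MAP}\ge\rho N$.

Put $\tilde e=\tilde a-a$. Then $\widehat a_D-\tilde a=-WD\tilde e-WDWDa$. Given the input locations, $\mathbb E\,\tilde e\tilde e^T=\rho(W+WDW)$ and $\mathbb E\,a\tilde e^T=-\rho W$. So the conditional mean of $\langle\tilde e,\widehat a_D-\tilde a\rangle$ is $-\rho\operatorname{tr}(WDW)$, whose expectation is zero. Hence
$$\mathbb E\|\widehat a_D-a\|^2=\rho N+\mathbb E\|\widehat a_D-\tilde a\|^2 .$$
The left side also equals $\mathrm{MSE}_{\rm MAP}+\mathbb E\|\widehat a_D-\widehat f_{\rm MAP}\|^2$. Thus both $\mathrm{MSE}_{\rm MAP}-\rho N$ and $\mathbb E\|\widehat a_D-\widehat f_{\rm MAP}\|^2$ are at most $\mathbb E\|\widehat a_D-\tilde a\|^2$. Lemma 10 and the triangle inequality give the claims. ∎

The last lemma limits what a sum in a group can reveal about a sum in a Hilbert space. It uses the Hoeffding decomposition [15], the variance-drop argument of [16], [17], and the entropy increments of a random walk [18]. Accumulating a logarithmic factor over scales also appears in the streaming coin problem [19]. Write $\operatorname{mmse}(X\mid S)=\mathbb E\|X-\mathbb E[X\mid S]\|^2$.

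**Lemma 12.** Let $Z_1,\dots,Z_n$ be i.i.d., and let $S=\sum_m\psi_m(Z_m)$ take values in a finite abelian group. Let $\xi(Z_1)$ be a centered vector in a separable Hilbert space, with $\|\xi\|^2\le\ell$ and covariance eigenvalues $\omega_i$. Let $t>0$, let $1\le n_0<n$ be an integer, and suppose that $\delta:=\ell/(n_0t)\le1$. Then
$$\frac1n\operatorname{mmse}\Big(\sum_m\xi(Z_m)\,\Big|\,S\Big)\ge(1-4\sqrt\delta)\sum_i\min(\omega_i,t)-\frac{2t\,H(S)}{\ln(n/n_0)} .$$

*Proof.* Applying a linear contraction to $\xi$ cannot increase the left side or $\|\xi\|$. So we may assume that the covariance $\Sigma$ of $\xi$ has eigenvalues $\min(\omega_i,t)$. Put $F=\operatorname{tr}\Sigma$.

For $J\subseteq\{1,\dots,n\}$, let $X_J$ and $S_J$ be the sums over $J$ of $\xi(Z_m)$ and $\psi_m(Z_m)$. Let $g_J=\mathbb E[X_J\mid S_J]$. We omit the subscript for the full set. The left side of the lemma equals $F-\mathbb E\|g\|^2/n$. Let $\operatorname{av}_j$ denote the average over sets $J$ of size $j$.

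*Passing to subsets.* A nonempty set is contained in a uniformly chosen $J$ with probability at most $j/n$. The Hoeffding decomposition of the centered variable $g$ therefore gives
$$\operatorname{av}_j\mathbb E\big\|\mathbb E[g\mid Z_J]\big\|^2\le\frac jn\,\mathbb E\|g\|^2 .$$
Since $S$ is a sum, $\mathbb E[g\mid Z_J]$ is a function of $S_J$. Hence
$$\mathbb E\|g\|^2=\frac nj\operatorname{av}_j\mathbb E\langle g,X_J\rangle=\frac nj\operatorname{av}_j\mathbb E\big\langle\mathbb E[g\mid Z_J],g_J\big\rangle .$$
By Cauchy–Schwarz,
$$\frac{\mathbb E\|g\|^2}{n}\le\operatorname{av}_j\frac{\mathbb E\|g_J\|^2}{j}.\tag{11}$$

*Choosing the size.* Put $H_j=\operatorname{av}_jH(S_J)$ and $I_J=\sum_{m\in J}I(Z_m;S_J)$. Since $I(Z_m;S_J)=H(S_J)-H(S_{J\setminus m})$, we have $\operatorname{av}_jI_J=j(H_j-H_{j-1})$. Thus $\sum_{j=n_0}^nj^{-1}\operatorname{av}_jI_J\le H(S)$, and some $j\in[n_0,n]$ satisfies
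$$\operatorname{av}_jI_J\le\frac{H(S)}{\ln(n/n_0)}.\tag{12}$$

*The bound at that size.* Fix $J$ of size $j$. Let $Z'$ be an independent copy of $Z_1$, and put
$$U=\frac{\langle g_J,\xi(Z')\rangle}{jt},\qquad U'=\frac{\langle X_J,\xi(Z')\rangle}{jt}.$$
For $m\in J$, the variational formula for relative entropy gives
$$\frac{\mathbb E\langle g_J,\xi(Z_m)\rangle}{jt}\le I(Z_m;S_J)+\mathbb E\exp(U)-1 .\tag{13}$$

Let $\Upsilon(x)=\sum_{i\ge3}x_+^i/i!$. This function is convex, and $\exp(x)\le1+x+x^2/2+\Upsilon(x)$. We have $\mathbb EU=0$ and $\mathbb EU^2\le\mathbb E\|g_J\|^2/(j^2t)$. Since $U=\mathbb E[U'\mid S_J,Z']$, Jensen's inequality gives $\mathbb E\Upsilon(U)\le\mathbb E\Upsilon(U')$.

Given $Z'$, the variable $U'$ is a sum of independent centered terms bounded by $\delta$. Its conditional variance $v$ satisfies $v\le\delta$ and $\mathbb Ev=\operatorname{tr}\Sigma^2/(jt^2)\le F/(jt)$. Using $\exp(x)\le1+x+x^2$ on $[-1,1]$, we get
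$$\mathbb E[\exp(U'/\sqrt\delta)\mid Z']\le\exp(v/\delta)\le1+2v/\delta .$$
Also $\Upsilon(x)\le\delta^{3/2}\big(\exp(x/\sqrt\delta)-1-x/\sqrt\delta\big)$. Therefore $\mathbb E\Upsilon(U')\le2\sqrt\delta\,F/(jt)$.

Summing (13) over $m\in J$ yields
$$\frac{\mathbb E\|g_J\|^2}{jt}\le I_J+\frac{\mathbb E\|g_J\|^2}{2jt}+\frac{2\sqrt\delta F}{t},$$
that is, $\mathbb E\|g_J\|^2/j\le2tI_J+4\sqrt\delta F$. Combine this with (11) and (12). ∎

### B. Proof of Theorem 3

Discard the $u_i$ with $\tau_i<\sigma^2NM^{-\beta}$. This increases $T_E(r)$ by at most $r\sigma^2NM^{-\beta}$. Since $\tau_iu_i^2(x)\le\mathcal K_E(x,x)\le C\sigma^2N$, the remaining eigenfunctions satisfy $u_i^2\le CM^\beta$.

Round with step $h=M^{-\beta/2}$. By Bernstein's inequality and the Gaussian tail of $y_m$, the rounded sums satisfy
$$\Big|\sum_mu_i(x_m)\Big|\le\sqrt M\ln^2M,\qquad\Big|\sum_m\phi_e(x_m)y_m\Big|\le\sigma M\ln^2M$$
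for all $i,e$, outside an event of probability at most $CM\exp(-\ln^2M/C)$.

Express the messages as integers in units of their steps. Add those of the first kind modulo $\lfloor3M^{(1+\beta)/2}\ln^2M\rfloor$, and those of the second kind modulo $\lfloor3M^{1+\beta/2}\ln^2M\rfloor$. For $M\ge M_0$ this uses at most $B$ bits.

Outside the exceptional event, the residues of least absolute value are the true sums. The decoded estimate always has norm at most $\sigma M^C$, and $\mathbb E\|\tilde a\|^4\le\sigma^4M^C$. By Cauchy–Schwarz, the exceptional event adds at most $C\sigma^2/M^2$ to the mean square distance from $\Pi_E\tilde a$. Lemmas 10 and 11, with $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, now give (6).

For $e>E$ we have $\mathbb E\tilde a_e^2=w_e^2(\lambda_e+\rho)\le2\rho w_e^2$. With Lemma 11, this gives (7).

For $\widehat f_D$, treat the first consensus in the same way. The entries of the second are bounded by $\sigma M^C$. Rounding them to $(\sigma/M)\mathbb Z$ and adding exactly takes $O(E\log M)$ bits, and moves the estimate by at most $\sigma\sqrt N/M$. Lemmas 10 and 11 apply again. ∎

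### C. Proof of Theorem 4

We will select a thin random set of agents whose data are independent of the small part of $f$. We then show that an accurate decoder forces the messages of this set to reveal its Gram matrix, and apply Lemma 12.

Rescale so that $\sigma=1$. By conditioning on any external randomness, it suffices to prove the last assertion of the theorem.

*Constants.* Let $\varepsilon_1=\varepsilon/100$ and $\alpha=\varepsilon/6$, and let $\gamma$ be the standard normal density. Choose $R$ so that the mass $p_R$ of $[-R,R]$ under $\gamma$, and the variance of $\gamma$ conditioned on $[-R,R]$, are both at least $1-\varepsilon_1$. Choose $\kappa\le\alpha/24$ so small that every centered Gaussian variable $Y$ of variance at most $\kappa$ satisfies
$$\sqrt3\,\big\|\exp(R|Y|+Y^2/2)-1\big\|_{L^2}\le\varepsilon_1 .\tag{14}$$

**Step 1: a modified experiment.** Write $f=f_0+f'$, where the two processes are independent and
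$$f'=\sum_{l\ge1}\theta_l\sqrt{\lambda_l'}\,\phi_l,\qquad\theta_l\ \text{i.i.d. }\mathcal N(0,1).$$
Let $\Psi(x)=(w_e\phi_e(x))_{e\le E}$, so that $\|\Psi\|^2\le kN$. Then $M\,\Pi_E(\tilde a-\widehat f)=X-g$, where
$$X=\sum_m\Psi(x_m)\nu_m,\qquad g=M\,\Pi_E\big(\widehat f(S)-Wa\big).$$
For fixed $(f_0,\theta)$, the vector $g$ is a function of $S$.

Let $f^c$ be $f'$ clipped to $[-\sqrt{\alpha\ln M},\sqrt{\alpha\ln M}]$. Put $v_m=f^c(x_m)+\nu_m$ and $Z_m=(x_m,v_m)$, and define
$$S^c=\sum_m\psi_m(x_m,f_0(x_m)+v_m),\qquad\chi_\theta(x,v)=\Psi(x)(v-f'(x)),\qquad X^c=\sum_m\chi_\theta(Z_m).$$
Let $g^c$ be $g$ evaluated at $S^c$ and projected onto the centered ball of radius $M^2\sqrt{kN}$.

Consider the event that $|f'(x_m)|\le\sqrt{\alpha\ln M}$ and $|\nu_m|\le M$ for all $m$. Since $\kappa\le\alpha/24$, it fails with probability at most $M^{-10}$. On this event, $S^c=S$, $X^c=X$, and $X$ lies in the ball, so $\|X^c-g^c\|\le\|X-g\|$. Also $\mathbb E\|X^c-g^c\|^4\le CM^8N^2$. Cauchy–Schwarz and Fano's inequality give
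$$\mathbb E\|X^c-g^c\|^2\le\mathbb E\|X-g\|^2+CN/M,\qquad H(S^c\mid f_0,\theta)\le H(S\mid f)+2 .\tag{15}$$

We fix $f_0$ until the last step. Given $\theta$, the $Z_m$ are i.i.d. with law $P_\theta=\mu(dx)\,\gamma(v-f^c(x))\,dv$. Put
$$D_\theta=\mathbb E\big[\|X^c-g^c\|^2\mid\theta\big],\qquad \bar D=\mathbb E D_\theta .$$
Take the Hoeffding decomposition under $P_\theta^{\otimes M}$,
$$g^c=g_\emptyset+\sum_mg_m(Z_m)+g_{\ge2},$$
and set $h_{\theta,m}=g_m+\int\chi_\theta\,dP_\theta$. Since $X^c$ is additive, orthogonality gives
$$D_\theta\ge\sum_m\|\chi_\theta-h_{\theta,m}\|^2_{L^2(P_\theta)}+\mathbb E\big[\|g_{\ge2}\|^2\mid\theta\big].\tag{16}$$

**Step 2: a seminorm that does not depend on $\theta$.** Let $Q$ be the product of $\mu$ and the law $\gamma$ conditioned on $[-R,R]$. For $|v|\le R$,
$$\frac{\gamma(v)}{\gamma(v-f^c(x))}\le\exp\big(R|f^c(x)|+f^c(x)^2/2\big).\tag{17}$$
Hence $dQ/dP_\theta\le M^\alpha$ for $M\ge M_0$.

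Let $p=M^{-3\alpha}$. Put each agent $m$ in a set $\mathcal A$, independently, with probability $p\,(dQ/dP_\theta)(Z_m)\le M^{-2\alpha}$. For every $\theta$, the set $\mathcal A$ then contains each agent independently with probability $p$. Given $\mathcal A$ and $\theta$, the data in $\mathcal A$ are i.i.d. from $Q$ and independent of the other data.

Let $Y_m=Z_m$ for $m\in\mathcal A$, and let $Y_m$ be a blank symbol otherwise. Let $S_{\mathcal A}$ be the part of $S^c$ contributed by $\mathcal A$. The law of $Y=(Y_m)_m$ does not depend on $\theta$.

For a family $h=(h_m)_m$ of vector-valued functions in $L^2(Q)$, define
$$q(h)=\operatorname{mmse}\Big(\sum_{m\in\mathcal A}h_m(Z_m)\ \Big|\ \mathcal A,S_{\mathcal A}\Big).$$
This is the squared Hilbert norm of a linear image of $h$, and the linear map does not depend on $\theta$. Conditioning on $\mathcal A$ alone shows that
$$q(h)\le p\sum_m\|h_m\|^2_{L^2(Q)} .\tag{18}$$

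The key estimate is that every $h_\theta=(h_{\theta,m})_m$ is almost null for this one seminorm:
$$q(h_\theta)\le4pM^{-\alpha}D_\theta .\tag{19}$$

To prove it, fix $\theta$. Since $g^c$ is a function of the sum $S^c$, its conditional mean given $Y$ is a function of $(\mathcal A,S_{\mathcal A})$. On the other hand,
$$\mathbb E[g^c\mid Y]=\sum_{m\in\mathcal A}h_{\theta,m}(Z_m)+\mathbb E[g_{\ge2}\mid Y]+(\text{a function of }\mathcal A).$$
Therefore $q(h_\theta)\le\mathbb E\|\mathbb E[g_{\ge2}\mid Y]\|^2$.

For a scalar function $u$ with zero mean under $P_\theta$,
$$\mathbb E\big(\mathbb E[u(Z_m)\mid Y_m]\big)^2=p\int u^2dQ+\frac{\big(p\int u\,dQ\big)^2}{1-p}\le\frac p{1-p}\int u^2dQ\le2M^{-2\alpha}\int u^2dP_\theta .$$
Conditioning on $Y$ is the tensor product of these one-coordinate maps. It keeps distinct Hoeffding components orthogonal, and multiplies the squared norm of a component of order $j$ by at most $(2M^{-2\alpha})^j$. By (16),
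$$\mathbb E\|\mathbb E[g_{\ge2}\mid Y]\|^2\le4M^{-4\alpha}D_\theta ,$$
which proves (19).

**Step 3: extracting the part that is linear in $\theta$.** Put $\theta_0=1$, so that $(\theta_l)_{l\ge0}$ is orthonormal. For a quantity $b_\theta$, write $b^{(l)}=\mathbb E[\theta_lb_\theta]$, the expectation being over $\theta$. Then
$$\chi^{(0)}=\Psi(x)v,\qquad\chi^{(l)}=-\sqrt{\lambda_l'}\,\Psi(x)\phi_l(x)\quad(l\ge1).$$
By Bessel's inequality and (19),
$$\sum_lq(h^{(l)})\le\mathbb E\,q(h_\theta)\le4pM^{-\alpha}\bar D .\tag{20}$$

Let $\varrho_{\theta,m}=\chi_\theta-h_{\theta,m}$. Inequality (16) controls this residual under $P_\theta$, and we need to control its coefficients under $Q$.

Fix $(x,v)$ with $|v|\le R$, and let $b_\theta$ be one coordinate of $\varrho_{\theta,m}(x,v)$. Put $\Lambda_\theta=\gamma(v-f^c(x))/\gamma(v)$. For a finitely supported unit vector $(c_l)_{l\ge0}$, let $\Theta=\sum_lc_l\theta_l$. By Cauchy–Schwarz,
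$$\Big(\sum_lc_lb^{(l)}\Big)^2\le\mathbb E[\Theta^2/\Lambda_\theta]\ \mathbb E[b_\theta^2\Lambda_\theta].$$
We have $\mathbb E\Theta^2=1$, $\mathbb E\Theta^4\le3$ and $|f^c|\le|f'|$. So (17) and (14) bound the first factor by $1+\varepsilon_1$.

Take the supremum over $(c_l)$, sum over coordinates and agents, and integrate against $\mu(dx)\gamma(v)dv$ on $|v|\le R$. With (16), this gives
$$p_R\sum_m\sum_l\|\varrho_m^{(l)}\|^2_{L^2(Q)}\le(1+\varepsilon_1)\bar D .\tag{21}$$

Regard $\chi^{(l)}=\varrho^{(l)}+h^{(l)}$ as a family that is constant in $m$. The triangle inequality, together with (18), (20) and (21), yields for $M\ge M_0$
$$\sum_lq(\chi^{(l)})\le p\bar D\Big(\sqrt{\tfrac{1+\varepsilon_1}{1-\varepsilon_1}}+2M^{-\alpha/2}\Big)^2\le(1-\varepsilon_1)^{-3}\,p\bar D .\tag{22}$$

**Step 4: applying the entropy bound.** Let $\xi$ be the vector $(\chi^{(l)})_{l\ge0}$ minus its mean under $Q$. Then $\|\xi\|^2\le\ell:=4kN(R^2+1)$ almost surely under $Q$, and
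$$\sum_lq(\chi^{(l)})=\operatorname{mmse}\Big(\sum_{m\in\mathcal A}\xi(Z_m)\,\Big|\,\mathcal A,S_{\mathcal A}\Big).$$
The nonzero covariance eigenvalues of $\xi$ are the eigenvalues on $L^2(Q)$ of the kernel
$$\langle\xi(x,v),\xi(x',v')\rangle=vv'\sum_{e\le E}w_e^2\phi_e(x)\phi_e(x')+\mathcal K_E'(x,x').$$
Its two summands act on orthogonal subspaces, because under $Q$ the variable $v$ is centered and independent of $x$. So these eigenvalues are termwise at least $(1-\varepsilon_1)\omega_i$.

Put
$$F(t)=\sum_i\min(\omega_i,t),\qquad n_0=\lceil M^\beta\rceil,\qquad t_0=\frac{16\,\ell}{\varepsilon_1^2M^\beta},\qquad\mathcal L=\ln\big(M^{1-\beta-\varepsilon/2}/4\big).$$
For $t\ge t_0$, the parameter $\delta$ of Lemma 12 satisfies $4\sqrt\delta\le\varepsilon_1$. With probability at least $1-\varepsilon_1$ we have $|\mathcal A|\ge(1-\varepsilon_1)pM$, and then $\ln(|\mathcal A|/n_0)\ge\mathcal L>0$.

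Apply Lemma 12 conditionally on each such $\mathcal A$. Since a mean square error is nonnegative, the factor $|\mathcal A|$ may be replaced by its lower bound. Averaging over $\mathcal A$ gives
$$\sum_lq(\chi^{(l)})\ge(1-\varepsilon_1)pM\Big[(1-\varepsilon_1)^3F(t)-\frac{2t\,H(S_{\mathcal A}\mid\mathcal A)}{\mathcal L}\Big].\tag{23}$$
Adding an independent group element cannot decrease entropy, so
$$H(S_{\mathcal A}\mid\mathcal A)=H(S_{\mathcal A}\mid\mathcal A,\theta)\le H(S^c\mid\mathcal A,\theta)\le H(S^c\mid\theta).\tag{24}$$

**Step 5: conclusion.** Since $(1-\beta-\varepsilon)/(1-\beta-\varepsilon/2)\le1-\varepsilon/2$ and $d\ge1/2$, the entropy hypothesis gives, for $M\ge M_0$,
$$\frac{2(H(S\mid f)+2)}{\mathcal L}\le(1-\varepsilon/4)\,d\le(1-\varepsilon_1)^3d .$$
Combine (22)–(24), average over $f_0$, and use (15). For all $t\ge t_0$ we obtain
$$M\,\mathbb E\|\Pi_E(\widehat f-\tilde a)\|^2\ge(1-\varepsilon_1)^7\big(F(t)-td\big)-CN/M^2 .$$
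At $t_*=\omega_{\lceil d\rceil}$ we have $F(t_*)-t_*d=\operatorname{tail}_d(\omega)$. Since $F$ is non-decreasing, the choice $t=t_*+t_0$ gives
$$F(t)-td\ge\operatorname{tail}_d(\omega)-CNd\,M^{-\beta}.$$
Finally, replace $\tilde a$ by $\widehat f_{\rm MAP}$, using Lemma 11 and $\|x+y\|^2\ge(1-\varepsilon/2)\|x\|^2-(2/\varepsilon)\|y\|^2$. This proves the theorem. ∎

### D. Proof of Theorem 5

(i) Take $\varepsilon=(1-\beta)/2$. The upper bound is (7) with $E=r=d$, since $T_d(d)\le T_\infty(d)$.

For the lower bound, apply Theorem 4 with $E=\infty$ and $\lambda_l'=\kappa\lambda_l/s$, so that $\mathcal K_\infty'=(\kappa/s)\mathcal K_\infty$. Removing $d$ terms from $\omega$ removes at most $d$ terms from each of its two constituent sequences. Hence $\operatorname{tail}_d(\omega)\ge(\kappa/s)\Phi(d)$, and $c=\kappa/2$ works.

(ii) The upper bound is (6). For the lower bound, apply Theorem 4 with $d=r-LE$, taking $\lambda_l'=\lambda_l$ for $l>L$ and $\lambda_l'=0$ otherwise. The kernel $\mathcal K_E-\mathcal K_E'$ has rank at most $LE$. By Weyl's inequality, the $i$-th eigenvalue of $\mathcal K_E'$ is at least $\tau_{i+LE}$. Hence $\operatorname{tail}_d(\omega)\ge T_E(r)$. ∎

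### E. Proof of Theorem 6

The kernel $\mathcal K_E$ has rank $r_*$, and $N\le E$. If $b>E+r_*/2$, apply (7) with $r=r_*$ and small $\beta,\varepsilon$. It gives $\Delta_\infty(b\log M)=O(M^{-\beta})$.

Now let $b<E+r_*/2$, and suppose that $\Delta_\infty(b\log M)\to0$ along a subsequence. Choose non-randomized estimators with $M\,\mathbb E\|\Pi_E(\widehat f-\widehat f_{\rm MAP})\|^2\to0$ along it. They estimate $a\in\mathbb R^E$ with mean square error $O(1/M)$. The Gaussian maximum-entropy bound then gives $I(f;S)\ge\frac E2\ln M-O(1)$. Consequently
$$H(S\mid f)=H(S)-I(f;S)\le(b-E/2)\ln M+O(1).$$

Choose $d$ with $\max(1/2,\,2b-E)<d<E+r_*$. Then choose $\beta,\varepsilon$ with $(1-\beta-\varepsilon)d>\max(0,\,2b-E)$. The last assertion of Theorem 4 applies with $\lambda_l'=\kappa\lambda_l/s$.

Since $w_e\to1$, the sequence $\omega$ has $E+r_*$ terms bounded away from zero. So $\operatorname{tail}_d(\omega)$ is bounded away from zero, while $\mathrm{Rem}(d)\to0$. This is a contradiction. ∎
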